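\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Not}[Thm]{Notation}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Aff}{\mathbb{A}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\trdeg}{trdeg}
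\DeclareMathOperator{\Der}{Der}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Ch}{Ch}

\title{Algebraic Matroids with Symmetric Ideals:\\
Sharp Lower Bounds in Characteristic Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kir\'aly, Rosen and Theran attach an average rank $(a,b)$ and a realization size
$(\kappa_1,\kappa_2)$ to each non-free matroid on an infinite matrix that is
invariant under row and column permutations. Large $m\times n$ blocks have rank
$am+bn-g$. The combinatorial bounds are $\kappa_1\ge b$ and $g\le ab$, and linear
matroids attain them.

We determine how far these two bounds improve when the matroid is realized, in
characteristic zero, by a prime ideal that is itself invariant. Let $1\le a\le b$.
For $b\le a+1$ there is no improvement. For $b\ge a+2$ the least value of
$\kappa_1$ is $2b-2$ and the largest value of $g$ is $(a-1)b+2$, except for $a=1$
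and for $(a,b)=(2,5)$, where they are $2b-3$ and $(a-1)b+3$. Every larger
$\kappa_1$ and every smaller $g$ occurs.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Rank Functions under Row and Column Symmetry}

Consider a non-free matroid on the entries of an $\NN\times\NN$ matrix that is
invariant under permutations of rows and of columns. Kir\'aly, Rosen and
Theran~\cite{KRT} describe its growth by a few integers. Eventually each new row
raises the rank by a constant $a$ and each new column by a constant $b$, so a large
$m\times n$ block has rank $am+bn-g$. Blocks with $a$ columns are independent. A
block with $a+1$ columns first becomes dependent when it has $\kappa_1+1$ rows, and
it is then an \emph{elementary circuit}. Symmetry alone gives
\begin{equation}\label{eq:comb}
\kappa_1\ge b\qquad\text{and}\qquad g\le ab .
\end{equation}
For every $(a,b)$, the bipartite rigidity matroid of Kalai, Nevo and
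Novik~\cite{KNN} attains both bounds. It is linear, so assuming that the matroid is
algebraic does not improve~\eqref{eq:comb}.

\subsection{Symmetric Ideals}

The determinantal and Cayley--Menger examples of~\cite{KRT} have a stronger
property: the permutations preserve the prime ideal that realizes the matroid. This
is the case in any reconstruction problem whose rows, and whose columns, are
interchangeable. It is also what lets the group act on circuit polynomials
in~\cite[\S6.1]{KRT}. So we ask:
\begin{center}
\emph{Which values of $\kappa_1$ and $g$ are possible when the \textbf{ideal} is
symmetric?}
\end{center}
We answer this in characteristic zero, for $1\le a\le b$. As soon as $b\ge a+2$,
the bound on $\kappa_1$ roughly doubles. For instance, with $(a,b)=(2,10)$ a linear
matroid can have an $11\times3$ circuit, whereas a symmetric ideal imposes no
relation on an $18\times3$ block.

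\subsection{Main Contributions}

All results are over an algebraically closed field of characteristic zero, with
$1\le a\le b$.
\begin{itemize}
\item We prove a sharp lower bound on $\kappa_1$ for symmetric ideals, and deduce a
sharp lower bound on the rank of large blocks. No parametrization of the entries is
assumed.
\item We construct symmetric ideals for all values that the bounds allow. This
lists all eventual rank functions $am+bn-g$ of such ideals.
\item We deduce that for $b\ge a+2$ and $(a,b)\ne(1,3)$ the matroids of~\cite{KNN}
have no symmetric realization, although they are algebraic and symmetric.
\item For polynomially parametrized ideals with $b\ge a+2$, we also find the least
value of the second realization size $\kappa_2$.
\end{itemize}

\subsection{Context and Novelty}

\paragraph{Matroid Theory.}
Rank growth under graph symmetry is studied in~\cite{Kalai,KRT,Gar}. For graph
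matroids of average rank $d$, the analogue of~\eqref{eq:comb} says that $K_n$ has
rank at least $dn-\binom{d+1}2$~\cite[Lemma~2.10]{Gar}. The Cayley--Menger ideal
attains this, so the gap found here has no counterpart there. Bipartite matroids
with equality in~\eqref{eq:comb} are abstract birigidity matroids, whose linear
representations were described by Tyomkyn~\cite{Tyo}. The generic one is the
matroid of low-rank matrix completion when $a=b$; see~\cite{BDGGL}.

\paragraph{Two-Point Functions.}
The closest earlier result is Mikhailichenko's classification of physical
structures~\cite{Mik}. Let $f(u,v)$ be a smooth function that depends essentially
on $a$ variables $u$ and $b\ge a$ variables $v$. He shows that the
$(b+1)\times(a+1)$ values $f(u_i,v_j)$ can satisfy a relation only if $b\le a+1$ or
$(a,b)=(1,3)$. In our notation this gives $\kappa_1\ge b+1$ in the remaining cases.
For algebraic functions we replace $b+1$ by the exact minimum. We prove nothing
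about general smooth functions.

\paragraph{Model Theory.}
Symmetric ideals correspond to indiscernible arrays in algebraically closed fields.
Hrushovski and Zilber~\cite{HZ} obtain groups and fields from arrays of rank
$m+n-1$ and $2m+n-2$; see also~\cite{ES,Levi}. Those arguments start from a rank
that is as small as possible. We need a group without such a hypothesis, and we
obtain it from birational geometry. Our passage to row and column parameters is a
standard device of that subject, parallel to the Aldous--Hoover theorem~\cite{Ald}.

\paragraph{Multiview Geometry.}
The exception $(a,b)=(2,5)$ is a known object. It consists of points in the plane
viewed by cameras with one-dimensional images, and $\kappa_1=7$ is the number of
parameters of their trifocal tensor~\cite{QK,ADK}. What is new is that this is the
only exceptional pair with $a\ge2$.

\subsection{A Reading Guide to the Main Theorems}

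Section~\ref{sec:rank} gives the definitions and states the classification.

\medskip\noindent\textbf{Theorem~\ref{thm:main} (informal).}
\emph{In characteristic zero, and for $b\ge a+2\ge3$, symmetric ideals realize
exactly the values $\kappa_1\ge2b-2$, together with $2b-3$ when $a=1$ or
$(a,b)=(2,5)$.}
\medskip

In Section~\ref{sec:flex} we view the rows of a block with $a+1$ columns as points
of a hypersurface. The columns carry $(a+1)b$ parameters, and the hypersurface
depends on at most $\kappa_1$ of them. Each change of parameters that keeps the
hypersurface fixed produces a vector field on the space of rows, which we call a
\emph{flex}. A flex need not extend to any further column, so it is not clear that
the flexes generate a finite-dimensional Lie algebra. Section~\ref{sec:regular}
deals with this point.

\medskip\noindent\textbf{Theorem~\ref{thm:regular} (informal).}
\emph{Either there are few flexes, or all of them are regular vector fields on one
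projective variety that does not depend on the columns.}
\medskip

Section~\ref{sec:lie} bounds the number of flexes by passing to a primitive
quotient of the Lie algebra of these vector fields. Section~\ref{sec:examples}
contains the constructions and the bound on $\kappa_2$.

\section{Symmetric Ideals and their Rank Function}\label{sec:rank}

\subsection{Preliminaries}

\begin{Not}
Throughout, $K$ is algebraically closed of characteristic zero. A bar denotes
algebraic closure, and juxtaposition of fields denotes the compositum. Fields are
\emph{independent} over a subfield if they are algebraically disjoint over it. If
the subfield is algebraically closed, they are then linearly disjoint. A derivation
extends uniquely to an algebraic extension. If it preserves a subfield, it
preserves every algebraic extension of that subfield.
\end{Not}

\begin{Def}
A \emph{symmetric ideal} is a non-zero prime ideal of $K[X_{ij}:i,j\in\NN]$ that is
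stable under permutations of the rows and of the columns. We write $x_{ij}$ for the
residue of $X_{ij}$, and $r(m,n)$ for the transcendence degree over $K$ of an
$m\times n$ block $K_{m,n}$ of these residues.

Let $a$ be the largest $n$ such that $K_{m,n}$ is algebraically independent for all
$m$. Let $\kappa_1$ be the largest $m$ such that $K_{m,a+1}$ is independent. Define
$b$ and $\kappa_2$ by exchanging rows and columns. Then $(a,b)$ is the
\emph{average rank} and $(\kappa_1,\kappa_2)$ the \emph{realization size}.
\end{Def}

These are the invariants of~\cite[\S4]{KRT}. The next lemma belongs to the
combinatorial theory developed there. Its transpose also holds.

\begin{Lem}\label{lem:comb}\leavevmode
\begin{itemize}
\item[(i)] Any $a$ entries of a row are independent over all other rows.
\item[(ii)] Any $a+1$ entries of a row are dependent over the entries of $\kappa_1$
other rows in the same columns.
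\item[(iii)] For $m\ge\kappa_1$ we have $r(m,a+1)=am+\kappa_1$. There is an integer
$g$, the \emph{defect}, with $r(m,n)=am+bn-g$ for $m\ge\kappa_1$ and
$n\ge\kappa_2$.
\item[(iv)] We have $\kappa_1\ge b$ and $g\le(a+1)b-\kappa_1$.
\end{itemize}
\end{Lem}

\begin{proof}
A failure of (i) involves finitely many rows and $n\ge a$ columns. By symmetry it
gives $r(m,n)\le(a-1)m+O(1)$, contradicting $r(m,a)=am$. Part (ii) holds because
$K_{\kappa_1,a+1}$ is independent and $K_{\kappa_1+1,a+1}$ is not. Since
$K_{b,a+1}$ is independent, $\kappa_1\ge b$, and likewise $\kappa_2\ge a$. Now (i),
(ii) and their transposes give (iii). Finally, start from $K_{\kappa_1,a+1}$ and
add first columns, then rows. By (i) and its transpose,
$r(m,n)\ge\kappa_1(a+1)+b(n-a-1)+a(m-\kappa_1)$ for large $m,n$. This is the bound
on $g$.
\end{proof}

\subsection{The Possible Values}

For $1\le a\le b$ put
\[
\kappa^*(a,b)=
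\begin{cases}
b&\text{if }b\le a+1,\\
2b-3&\text{if }a=1\text{ and }b\ge3,\text{ or if }(a,b)=(2,5),\\
2b-2&\text{otherwise.}
\end{cases}
\]

\begin{Thm}\label{thm:main}
Let $K$ be algebraically closed of characteristic zero, and let $1\le a\le b$.
Among symmetric ideals over $K$ of average rank $(a,b)$,
\begin{itemize}
\item[(i)] the values of $\kappa_1$ are exactly the integers
$\kappa_1\ge\kappa^*(a,b)$;
\item[(ii)] the values of $g$ are exactly the integers $g\le(a+1)b-\kappa^*(a,b)$.
\end{itemize}
\end{Thm}

The proof is completed in Section~\ref{sec:raise}.

\begin{Ex}\label{ex:knn}
Choose $p_i\in\mathbb C^b$ and $q_j\in\mathbb C^a$ whose coordinates are
algebraically independent over $\mathbb Q$, and vectors of variables $u_i,v_j$ of
lengths $a,b$. The linear forms $u_i\cdot q_j+p_i\cdot v_j$ realize the matroid
of~\cite{KNN}. It is invariant under row and column permutations, has average rank
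$(a,b)$, and has $\kappa_1=b$ and $g=ab$.
\end{Ex}

\begin{Cor}
If $b\ge a+2\ge3$ and $(a,b)\ne(1,3)$, then the matroid of Example~\ref{ex:knn} is
not the matroid of any symmetric ideal in characteristic zero.
\end{Cor}

\begin{proof}
In these cases $\kappa^*(a,b)>b$.
\end{proof}

\section{Parameters and Flexes}\label{sec:flex}

In Sections~\ref{sec:flex}--\ref{sec:lie} we fix a symmetric ideal with $a,b\ge1$.

\subsection{Row and Column Parameters}

Relabel the rows and the columns by $\mathbb Z$. Let $K(\mathbf x)$ be the field
generated by all entries, and work in $\Omega=\ol{K(\mathbf x)}$. Put
\[
k=\ol{K(x_{ij}:i,j<0)},\qquad
A_i=\ol{k(x_{ij}:j<0)},\qquad
B_j=\ol{k(x_{ij}:i<0)},
\]
where $A_i$ and $B_j$ are defined for non-negative indices.

\begin{Lem}\label{lem:param}\leavevmode
\begin{itemize}
\item[(i)] The fields $A_0,A_1,\dots,B_0,B_1,\dots$ are independent over $k$, with
$\trdeg_kA_i=a$ and $\trdeg_kB_j=b$. For $i,j\ge0$ we have
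$x_{ij}\in\ol{A_iB_j}$.
\item[(ii)] Each permutation of finitely many non-negative columns is induced by an
automorphism of $\Omega$ that fixes every $A_i$ pointwise. The same holds for rows
and the $B_j$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) The fields in the list other than $A_i$ are algebraic over entries outside row
$i$, and similarly for $B_j$. So all claims follow from
Lemma~\ref{lem:comb}(i),(ii) and their transposes.

(ii) Let $K_0$ be the field generated by the negative columns. The group of these
permutations acts on $K(\mathbf x)$ over $K_0$. An element of
$K(\mathbf x)\cap\ol{K_0}$ has a finite orbit, so it is fixed by the alternating
subgroup, which is infinite and simple. It involves finitely many columns, so it is
also fixed by a transposition. Thus the whole group fixes
$K(\mathbf x)\cap\ol{K_0}$. Since $\ol{K_0}/K_0$ is Galois, $K(\mathbf x)$ and
$\ol{K_0}$ are linearly disjoint over their intersection. So each permutation
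extends by the identity on $\ol{K_0}$, which contains every $A_i$.
\end{proof}

\begin{Not}
From now on $0\le j\le a$. We put
\[
A=A_0,\quad x_j=x_{0j},\quad \Lambda=\ol{B_0\cdots B_a},\quad
C_j=\ol{\textstyle\prod_{i\ne j}B_i},\quad M=\ol{A\Lambda},
\]
where $0\le i\le a$ in the product. We write $x=(x_0,\dots,x_a)$, and $x_{\hat j}$
for this tuple with $x_j$ omitted. By Lemma~\ref{lem:comb}(i), each $x_{\hat j}$ is
a transcendence basis of $M/\Lambda$. So $x$ is a generic point of an irreducible
hypersurface $H\subset\Aff^{a+1}_\Lambda$. Independence gives
\begin{equation}\label{eq:cap}
\textstyle\bigcap_jC_j=k\qquad\text{and}\qquad\bigcap_j\ol{AC_j}=A .
\end{equation}
Normalize the irreducible equation $\Theta$ of $H$ so that one coefficient is $1$.
Let $\ell_0$ be the field generated over $K$ by its coefficients, and let
$\ell=\ol{k\ell_0}\subset\Lambda$.
\end{Not}

\begin{Lem}\label{lem:moduli}
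We have $\trdeg_K\ell_0=\kappa_1$. Hence $\trdeg_k\ell\le\kappa_1$.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:param}, the rows $(x_{i0},\dots,x_{ia})$ with $i\ge0$ are
independent generic points of $H$ over $\Lambda$. Consider the polynomials of
degree at most $\deg\Theta$ that vanish at the first $m$ of these points. This
space shrinks with each new point, until it consists of the multiples of $\Theta$.
So for large $m$, the field generated by the $m$ points contains $\ell_0$. Hence
$r(m,a+1)=\trdeg_K\ell_0+am$, and Lemma~\ref{lem:comb}(iii) applies.
\end{proof}

\subsection{Flexes}

Let $\calV=\Der_\Lambda M$. This is an $M$-space of dimension $a$, and any $a$ of
the functionals $\xi\mapsto\xi x_j$ form a basis of its dual. For
$S\subset\{0,\dots,a\}$ put $\calV_S=\{\xi\in\calV:\xi x_j=0\text{ for }j\in S\}$.

\begin{Def}
Let $\delta\in\Der_\ell\Lambda$. Denote by $\delta^A$ its extension to $M$ that
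kills $A$, and by $\delta^x$ its extension that kills $x_1,\dots,x_a$. The latter
also kills $x_0$, because $\Theta$ has coefficients in $\ell$. The \emph{flex} of
$\delta$ is
\[
\xi_\delta=\delta^x-\delta^A\in\calV .
\]
The flexes form a $\Lambda$-vector space $\Phi$.
\end{Def}

\begin{Lem}\label{lem:count}\leavevmode
\begin{itemize}
\item[(i)] We have $\dim\Phi\ge(a+1)b-\kappa_1$.
\item[(ii)] There is a $B_j$-subspace $T_j\subset\ol{AB_j}$ of dimension at most
$b$ with $\Phi x_j\subset\Lambda T_j$. Consequently
$\dim(\Phi\cap\calV_S)\ge\dim\Phi-b\,\#S$ for every $S$.
\item[(iii)] If $\calN\subset\calV$ is an $M$-subspace and
$\dim_M\calN\le s\le a$, then $\calN\cap\calV_S=0$ for some $S$ with $\#S=s$.
\end{itemize}
\end{Lem}

\begin{proof}
(i) By Lemma~\ref{lem:moduli}, it suffices to show that $\delta\mapsto\xi_\delta$
is injective. Suppose $\xi_\delta=0$, so that $\delta^Ax_j=0$ for all $j$. Extend
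$\delta$ to $\ol{\Lambda A_0A_1\cdots}$ by letting it kill every $A_i$. This
extension commutes with the row automorphisms of Lemma~\ref{lem:param}(ii), so it
kills $x_{ij}$ for all $i\ge0$. By the transpose of Lemma~\ref{lem:comb}(i), $B_j$
is algebraic over $A_0\cdots A_{b-1}(x_{0j},\dots,x_{b-1,j})$. So $\delta$ kills
every $B_j$, and $\delta=0$.

(ii) Extend each $\partial\in\Der_kB_j$ to $\ol{AB_j}$ by letting it kill $A$, and
let $T_j$ be the space of all $\partial x_j$. By the chain rule,
$\xi_\delta x_j=-\delta^Ax_j\in\Lambda T_j$.

(iii) The functionals $\xi\mapsto\xi x_j$ span the dual of $\calN$.
\end{proof}

\section{Flexes as Regular Vector Fields}\label{sec:regular}

\subsection{Reduction to Rational Functions}

The entry $x_j$ is in general a multivalued function of the row and column
parameters. We replace it by the coefficients of its minimal polynomial. This uses
a known fact; compare~\cite[\S1]{CH}.

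\begin{Lem}\label{lem:three}
Let $A,B,C$ be algebraically closed fields, independent and of finite transcendence
degree over $k$. Then $\ol{AB}$ and $\ol{AC}\,\ol{BC}$ are linearly disjoint over
$AB$.
\end{Lem}

\begin{proof}
Since $\ol{AB}/AB$ is Galois, it suffices to show that any $z$ in both fields lies
in $AB$. Let $t$ be a transcendence basis of $C/k$. Write $z$ as a quotient of two
sums of products $\alpha\beta$, with $\alpha$ integral over $A[t]$ and $\beta$
integral over $B[t]$. Specialize $t$ to a general $k$-point. This extends to an
$\ol{AB}$-algebra homomorphism, with values in $\ol{AB}$, on the ring generated
over $\ol{AB}[t]$ by all $\alpha$ and $\beta$. It does not kill the denominator. It
fixes $z$, sends each $\alpha$ into $A$, and sends each $\beta$ into $B$.
\end{proof}

Let $p_j$ be the monic minimal polynomial of $x_j$ over $AB_j$. By
Lemma~\ref{lem:param}(ii), its degree $e$ does not depend on $j$. Let
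$y_j=(y_{j0},\dots,y_{je})$ be its coefficients, with $y_{j0}=1$, and let
$y=(y_0,\dots,y_a)$. Put
\[
\calF=\Lambda(y),\qquad F=A\cap\calF,\qquad F'=\ell(y).
\]

\begin{Prop}\label{prop:two}\leavevmode
\begin{itemize}
\item[(i)] Every $\delta^x$ kills $F'$, and $F'$ is linearly disjoint from
$\Lambda$ over $\ell$.
\item[(ii)] The extension $F/k$ is finitely generated of transcendence degree $a$.
Moreover $\calF=\Lambda F$, and the entries of $y_j$ lie in $FB_j$.
\end{itemize}
\end{Prop}

\begin{proof}
(i) Apply Lemma~\ref{lem:three} to $A,B_j,C_j$. It shows that $p_j$ stays
irreducible over $M_j=\ol{AC_j}\,\Lambda$. The field $M_j$ is an algebraic
extension of $\Lambda(x_{\hat j})$, so $\delta^x$ preserves it. Applying $\delta^x$
to $p_j(x_j)=0$ gives an equation for $x_j$ over $M_j$ of degree less than $e$. Its
coefficients $\delta^xy_{j\nu}$ must therefore vanish.

The $\delta^x$ span $\Der_{\ell(x)}M$ over $M$, so $F'\subset\ol{\ell(x)}$. This
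last field is independent of $\Lambda$ over $\ell$, because $H$ is defined over
$\ell$.

(ii) The extension $M/\calF$ is algebraic; let $\Gamma$ be its Galois group. It
preserves each field $\ol{C_j(y_{\hat j})}=\ol{AC_j}$. By~\eqref{eq:cap} it
preserves $A$, and $A$ is algebraic over $A^\Gamma=F$. By linear disjointness,
$A\Lambda=A\otimes_F(F\Lambda)$, and $\Gamma$ acts on the first factor only. So the
fixed field of $A\Lambda$ is $F\Lambda$. Similarly, that of $AB_j$ is $FB_j$. Since
$\Gamma$ fixes $y$, we obtain the last two claims. Finally, $y$ lies in
$F_1\Lambda$ for a finitely generated $F_1\subset F$, and linear disjointness gives
$F_1=F$.
\end{proof}

\subsection{Projective Models}

The function field $\calF/\Lambda$ is thus obtained by base change from $F/k$, from
$FC_j/C_j$, and from $F'/\ell$. A \emph{$k$-model}, \emph{$C_j$-model} or
\emph{$\ell$-model} is the base change to $\Lambda$ of a normal projective model of
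the corresponding extension. We use the same letter before and after base change. A
prime divisor of one model \emph{lies on} another model if its local ring is the
local ring of a prime divisor there.

Let $k'$ be one of $k,C_j,\ell$. We use three facts.
\begin{itemize}
\item[(M1)] Let $E$ be a prime divisor of a $k'$-model. If $E$ is defined over
$k'$, then so is its centre on every $k'$-model. If it is not, then $E$ lies on
every $k'$-model. Indeed, any two $k'$-models are isomorphic outside closed sets
defined over the algebraically closed field $k'$.
\item[(M2)] Each $\delta^A$ preserves the local rings of every $k$-model, and each
$\delta^x$ preserves those of every $\ell$-model. On an affine chart
$R\otimes\Lambda$ the derivation is $1\otimes\delta$.
\item[(M3)] There is a variety $Y_j$ that is both a $C_j$-model and an
$\ell$-model. It is the normalization in $\calF$ of the locus over $\Lambda$ of the
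point $y_{\hat j}\in(\PP^e)^a$. This locus has dimension $a$, and the coordinates
of $y_{\hat j}$ lie in both $FC_j$ and $F'$.
\end{itemize}

\begin{Thm}\label{thm:regular}
Either $\dim\Phi\le(a-1)b+1$, or there is a normal projective model $Z$ of $F/k$
such that $\Phi\subset\Lambda\otimes_k\fg$, where $\fg$ is the finite-dimensional
Lie algebra of $k$-derivations of $\calO_Z$.
\end{Thm}

\begin{proof}
Choose a smooth $k$-model $U$ and a smooth $\ell$-model $U'$.

\medskip\noindent\textbf{Step 1: regular one-forms.}
Suppose that $U$ has a non-zero regular one-form $\omega$. It is pulled back from
the Albanese variety $\calA$. The Albanese map is a birational invariant and
commutes with extension of algebraically closed fields. So $U\to\calA$ is a base
change from $k$, and $U'\to\calA$ is a base change from $\ell$. These two
descriptions give two lifts of $\delta$ to a derivation of $\calO_\calA$,
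compatible with $\delta^A$ and $\delta^x$ respectively. Their difference is a
regular vector field on $\calA$, whose pairing with a regular one-form is constant.
Hence $\omega(\xi_\delta)\in\Lambda$ for all $\delta$.

By Lemma~\ref{lem:count}(iii), $\omega$ is injective on $\calV_S$ for some $S$ of
size $a-1$. So $\dim(\Phi\cap\calV_S)\le1$, and Lemma~\ref{lem:count}(ii) gives the
first alternative. From now on we assume that $U$ has no such form. Then
$H^1(U,\calO_U)=0$, so every line bundle on $U_{B_0}$ is defined over $k$.

\medskip\noindent\textbf{Step 2: construction of $Z$.}
The rational map $y_0:U_{B_0}\dashrightarrow\PP^e$ is given by sections
$s_{00},\dots,s_{0e}$ in $H^0(U,L)\otimes_kB_0$ with no common divisor, where $L$
is a line bundle over $k$. Let $W\subset H^0(U,L)$ be the span of their
coefficients with respect to a $k$-basis of $B_0$. After blowing up $U$ over $k$
and removing the fixed part, we may assume that $W$ has no base points. Then the
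$s_{0\nu}$ do not all vanish on any subvariety defined over $k$. In particular, no
exceptional divisor is a common divisor.

The automorphisms of Lemma~\ref{lem:param}(ii) fix $F$. They give sections
$s_{j\nu}\in W\otimes B_j$ with $y_{j\nu}=s_{j\nu}/s_{j0}$, such that for each $j$:
\begin{itemize}
\item[(a)] the coefficients of $s_{j0},\dots,s_{je}$ span $W$;
\item[(b)] the sections $s_{j0},\dots,s_{je}$ do not all vanish on any divisor of
$U_\Lambda$, or on any subvariety defined over $k$.
\end{itemize}
The $y_{j\nu}$ generate $\calF$, so $U\to\PP(W^*)$ is birational onto its image.
Let $Z$ be the normalization of this image. We also write $L$ for the pullback of
$\calO(1)$ to $Z$.

\medskip\noindent\textbf{Step 3: the ratio $s_{j0}/s_{00}$ lies in
$\Lambda^\times F'^\times$.}
Let $E$ be a prime divisor of $U'$ that is not defined over $\ell$. Every non-zero
element of $F'$ is then a unit at $E$. By (M1) and (M3), $E$ lies on every $Y_i$.
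If for some $i$ it is not defined over $C_i$ as a divisor of $Y_i$, then it lies on
$U$. Otherwise its centre on $U$ is defined over every $C_i$, hence over $k$
by~\eqref{eq:cap}.

In both cases, (b) shows that $s_{j0},\dots,s_{je}$ do not all vanish on the centre
of $E$. Each ratio $s_{j\nu}/s_{j0}$ lies in $F'$, so it is zero or a unit at $E$.
Therefore $s_{j0}$ does not vanish on the centre. This holds for all $j$, so
$s_{j0}/s_{00}$ is a unit at $E$.

The divisor of $s_{j0}/s_{00}$ on $U'$ is thus defined over $\ell$. It is principal
over $\ell$, since global sections commute with field extension. So there are
$\lambda_j\in\Lambda^\times$, with $\lambda_0=1$, such that all ratios
$\lambda_js_{j\nu}/s_{00}$ lie in $F'$. Let $\psi$ be the rational map to a single
projective space given by all the sections $\lambda_js_{j\nu}$. It is birational
onto its image, and the normalization $Y$ of the closure of the image is an
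$\ell$-model.

\medskip\noindent\textbf{Step 4: every prime divisor $E$ of $Z_\Lambda$ lies on an
$\ell$-model.}
If $E$ is not defined over $k$, then it is not defined over some $C_j$, and it lies
on $Y_j$.

Suppose that $E$ is defined over $k$. The map $E\to\PP(W^*)$ is finite, so it is
immersive at a general $k$-point $z$. Equivalently, $W$ maps onto the
$a$-dimensional space $J=L\otimes\calO_{E,z}/\fm_z^2$. We claim that the images of
the $s_{j\nu}$ span $J\otimes\Lambda$.

The span of the images of the $s_{i\nu}$ with $i<j$ is defined over $C_j$. If it is
proper, it is killed by a non-zero linear form with coefficients in $C_j$. By (a)
and the linear disjointness of $B_j$ and $C_j$, this form does not kill all of
$s_{j0},\dots,s_{je}$. So the span grows with each $j$ until it is everything,
which proves the claim.

Hence $\psi|_E$ is defined and immersive at $z$. The centre of $E$ on $Y$ then has
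dimension $a-1$. Since $Y$ is normal, $E$ lies on $Y$.

\medskip\noindent\textbf{Step 5: conclusion.}
By Step 4 and (M2), both $\delta^x$ and $\delta^A$ preserve the local ring of every
prime divisor of $Z_\Lambda$. So does $\xi_\delta$. As $Z_\Lambda$ is normal,
$\xi_\delta$ is a $\Lambda$-derivation of $\calO_{Z_\Lambda}$. Derivations form a
coherent sheaf, so $\fg$ has finite dimension and
$\xi_\delta\in\Lambda\otimes\fg$.
\end{proof}

\section{The Lower Bound}\label{sec:lie}

\subsection{Primitive Lie Algebras}

The next lemma is classical. We derive it from Morozov's theorem: over an
algebraically closed field of characteristic zero, a maximal proper subalgebra of a
semisimple Lie algebra $\fg$ is either parabolic or acts completely reducibly on
$\fg$~\cite[Ch.~VIII, \S10]{Bou}.

\begin{Lem}\label{lem:prim}
Let $\fg$ be a finite-dimensional Lie algebra over such a field. Let $\fp$ be a
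maximal proper subalgebra, of codimension $c$, that contains no non-zero ideal of
$\fg$. Then either $\dim\fg\le c(c+1)$, or $\fg\cong\fsl_{c+1}$ with $\fp$ the
stabilizer of a point of $\PP^c$.

In particular, every proper subalgebra of $\fsl_{c+1}$ has codimension at least
$c$, and those of codimension $c$ are parabolic.
\end{Lem}

\begin{proof}
Suppose that $\fp$ has a $\fp$-stable complement $\fq$. The centralizer of $\fq$ in
$\fp$ is an ideal of $\fg$, hence zero, so $\dim\fg\le c+c^2$. A non-zero abelian
ideal $\fq$ is such a complement, since $\fp+\fq=\fg$ and $\fp\cap\fq$ is an ideal.
So we may assume that $\fg$ is semisimple and, by Morozov's theorem, that $\fp$ is
parabolic. Then $\fg$ is simple.

The least codimension of a proper parabolic subalgebra is $n$ in type $A_n$, is
$2n-1$ in types $B_n$ and $C_n$ with $n\ge2$, and is $2n-2$ in type $D_n$ with
$n\ge4$. In types $G_2,F_4,E_6,E_7,E_8$ it is $5,15,16,27,57$. Comparing with
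$\dim\fg$, we find that $\dim\fg>c(c+1)$ only in type $A_n$ with $c=n$. The last
assertion follows by enlarging the subalgebra to a maximal one.
\end{proof}

\subsection{Counting Flexes}

\begin{Prop}\label{prop:bound}
Let $b\ge a+2$ and suppose that $\dim\Phi\ge(a-1)b+3$. Then equality holds, and
$a=1$ or $(a,b)=(2,5)$.
\end{Prop}

\begin{proof}
Take $Z$ and $\fg$ from Theorem~\ref{thm:regular}, and regard
$\fg_\Lambda=\Lambda\otimes\fg$ as a subalgebra of $\calV$. The algebra $\fg$ is
the Lie algebra of the connected algebraic group
$G=\operatorname{Aut}^0(Z)$~\cite{MO}.

If $G$ has no dense orbit, then the $M$-span of $\fg$ has dimension at most $a-1$.
Lemma~\ref{lem:count} then gives $\dim\Phi\le(a-1)b$. So there is a dense orbit.
Let $\fp$ be a maximal proper subalgebra containing the isotropy algebra of one of
its points, and let $c$ be its codimension, so $1\le c\le a$. Let $\fn$ be the
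largest ideal of $\fg$ in $\fp$.

At the chosen point, the vector fields in $\fn$ span a space of dimension at most
$a-c$. Since $\fn$ is $G$-stable, the same holds on the whole orbit. By
Lemma~\ref{lem:count}(iii), there is a set $S$ of size $a-c$ such that the
subalgebra
\[
\fh=\fg_\Lambda\cap\calV_S
\]
embeds in $(\fg/\fn)_\Lambda$. By Lemma~\ref{lem:count}(ii),
\begin{equation}\label{eq:h}
\dim\fg/\fn\ \ge\ \dim\fh\ \ge\ \dim\Phi-(a-c)b\ \ge\ (c-1)b+3 .
\end{equation}
Since $b\ge c+2$, the right side is at least $c^2+c+1$. Lemma~\ref{lem:prim} gives
$\fg/\fn\cong\fsl_{c+1}$.

\medskip\noindent\textbf{Case 1: $c<a$.}
Now $b\ge c+3$, so the right side of~\eqref{eq:h} is at least $c^2+2c$. Thus
$\fh\cong\fsl_{c+1}$. We show that $\fh$ is an ideal.

Fix $j\in S$. For $\xi\in\fh$ and $\eta\in\fg_\Lambda$ we have
\begin{equation}\label{eq:br}
\xi(\eta x_j)=[\xi,\eta]x_j .
\end{equation}
So $Q=\fg_\Lambda x_j$ is a finite-dimensional $\fh$-module. Pass to a finite cover
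of $Z_\Lambda$ on which all of $x_0,\dots,x_a$ are rational, and let $z$ be a
general point of it. Since $\dim_M\calV_S=c$, the subalgebra $\fh_z$ of fields
vanishing at $z$ has codimension at most $c$. By Lemma~\ref{lem:prim} it contains a
Borel subalgebra.

Evaluation at $z$ is a vector of $Q^*$ killed by $\fh_z$. In a finite-dimensional
module, a vector killed by a Borel subalgebra is killed by all of $\fh$. As $z$ is
general, $\fh Q=0$. By~\eqref{eq:br}, $[\fh,\fg_\Lambda]$ kills $x_j$ for every
$j\in S$. So $\fh$ is an ideal.

There are only finitely many non-abelian simple ideals in $\fg_\Lambda$, and
$\operatorname{Aut}(\Lambda/k)$ permutes them. Since $k$ is algebraically closed,
$\fh$ is defined over $k$. As $S$ is non-empty, some non-zero $\eta\in\fg$ kills
one of the $x_j$. The automorphisms that permute the columns $0,\dots,a$ fix $A$
and preserve $\Lambda$, so they commute with $\eta$. Hence $\eta$ kills every
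$x_j$, and $\eta=0$. This case is therefore impossible.

\medskip\noindent\textbf{Case 2: $c=a$.}
Now $\fn=0$, and $\fp$ is the isotropy algebra. The dense orbit is $\PP^a$, which
is complete. So $Z=\PP^a$, with the standard action of $\fg=\fsl_{a+1}$. If $a=1$,
then $\dim\Phi\le3$ and we are done. Let $a\ge2$.

Choose affine coordinates $u_1,\dots,u_a$ centred at a general point of
$\PP^a_\Lambda$, such that a branch of $x_j$ has linear term $u_1$. The algebra
$\fg_\Lambda$ contains the vector fields
\[
\partial_1,\qquad u_i\partial_1,\qquad
u_i(u_1\partial_1+\dots+u_a\partial_a)\qquad(1\le i\le a).
\]
Applied to $x_j$, they give series with initial terms $1$, $u_i$ and $u_iu_1$.
Therefore $\dim\fg_\Lambda x_j\ge2a+1$. Put
$\fm_j=\{\eta\in\fg_\Lambda:\eta x_j\in\Lambda T_j\}$. This subspace contains
$\Phi$, so
\begin{equation}\label{eq:codim}
2a+1-b\ \le\ \codim\fm_j\ \le\ \codim\Phi\ \le\ a(a+2)-(a-1)b-3\ =\ (a-1)(a+3-b).
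\end{equation}
As $\codim\Phi\ge0$, we get $b\le a+3$. If $b=a+3$, then~\eqref{eq:codim} forces
$a=2$ and $\dim\Phi=8$. This is the stated exception.

If $b=a+2$, both ends of~\eqref{eq:codim} equal $a-1$, so $\Phi=\fm_j$ for every
$j$. The subspace $\fm_j$ is defined over $B_j$, because $\ol{AB_j}$ and $\Lambda$
are linearly disjoint over $B_j$. Hence $\Phi$ is defined over $B_0\cap B_1=k$.

Let $\eta=\xi_\delta$ and $\eta'=\xi_{\delta'}$ lie in $\Phi\cap\fg$. They kill
$\Lambda$ and preserve $A$, so they commute with $\delta^A$ and $\delta'^A$.
Expanding $[\delta^x,\delta'^x]$ gives $[\eta,\eta']=\xi_{[\delta,\delta']}$. So
$\Phi\cap\fg$ is a proper subalgebra of $\fsl_{a+1}$ of codimension $a-1$, contrary
to Lemma~\ref{lem:prim}.
\end{proof}

\begin{Cor}\label{cor:bound}
A symmetric ideal with $1\le a\le b$ has $\kappa_1\ge\kappa^*(a,b)$ and
$g\le(a+1)b-\kappa^*(a,b)$.
\end{Cor}

\begin{proof}
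For $b\ge a+2$, the first bound follows from Lemma~\ref{lem:count}(i) and
Proposition~\ref{prop:bound}. The rest is Lemma~\ref{lem:comb}(iv).
\end{proof}

\section{A Dictionary of Extremal Ideals}\label{sec:examples}

\subsection{Families of Functions}\label{sec:families}

Let $U$ and $V$ be irreducible varieties of dimensions $a,b\ge1$, and let $f$ be a
rational function on $U\times V$. Assume that the functions $f_v=f(\cdot,v)$ are
defined and pairwise distinct, and that some $a$ of them are algebraically
independent. Put $x_{ij}=f(u_i,v_j)$ for independent generic points $u_i$ and
$v_j$.

\begin{Lem}\label{lem:family}
The relations among these $x_{ij}$ form a symmetric ideal of average rank $(a,b)$.
If an algebraic group $G$ acts on $U$ and $V$, faithfully on $U$, and preserves
$f$, then $g\ge\dim G$.
\end{Lem}

\begin{proof}
The ideal is prime and invariant, and $r(m,n)\le am+bn$. All $K_{m,a}$ are
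independent by assumption. The functions $f(u,\cdot)$ separate general points of
$V$, so some $b$ of them are algebraically independent. Hence all $K_{b,n}$ are
independent. For large $m$, the general $G$-orbit in $U^m\times V^n$ has dimension
$\dim G$, and the entries are constant on it.
\end{proof}

In the following table $V$ is given as a set of functions on $U$.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|p{5.5cm}|c|c|}
\hline
\textbf{Range}&$U$&\textbf{Functions} $V$&$G$&$\dim G$\\\hline
$b=a$&$\Aff^a$&linear forms&$\mathrm{GL}_a$&$ab$\\
$b=a+1$&$\Aff^a$&affine linear functions&$K^a\rtimes\mathrm{GL}_a$&$ab$\\
$b\ge a+2$&$\Aff^a$&the span of $1,t,\dots,t^{b-a},s_1,\dots,s_{a-1}$
 &$G_{a,b}$&$(a-1)b+2$\\
$a=1,\ b\ge3$&$\PP^1$&functions with a single pole, of order $b-2$
 &$\mathrm{PGL}_2$&$3$\\
$a=2,\ b=5$&$\PP^2$&non-constant ratios of linear forms&$\mathrm{PGL}_3$&$8$\\
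\hline
\end{tabular}
\end{center}
In the third row the coordinates on $U$ are $(t,s_1,\dots,s_{a-1})$, and $G_{a,b}$
consists of the maps
\[
(t,s)\longmapsto(\alpha t+\beta,\ Rs+q(t)).
\]
Here $\alpha\ne0$, $R\in\mathrm{GL}_{a-1}$, and $q$ is a vector of polynomials of
degree at most $b-a$. The dimension of this group is
$2+(a-1)^2+(a-1)(b-a+1)=(a-1)b+2$. In the fourth row, the pole contributes one
parameter and the coefficients contribute $b-1$.

\begin{Prop}\label{prop:extremal}
For $1\le a\le b$ there is a symmetric ideal of average rank $(a,b)$ with
$\kappa_1=\kappa^*(a,b)$ and $g=(a+1)b-\kappa^*(a,b)$.
\end{Prop}

\begin{proof}
The table and Lemma~\ref{lem:family} give an ideal with
$g\ge(a+1)b-\kappa^*(a,b)$. Then $\kappa_1\le\kappa^*(a,b)$ by
Lemma~\ref{lem:comb}(iv). Corollary~\ref{cor:bound} gives equality in both.
\end{proof}

\begin{Ex}
In the last row of the table, three functions in $V$ satisfy a relation of degree
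at most one in each. Its coefficients form the trifocal tensor of~\cite{QK}. So the
elementary circuit $K_{8,3}$ satisfies the determinantal relation
\[
\det\bigl(1,\ x_{i1},\ x_{i2},\ x_{i3},\ x_{i1}x_{i2},\ x_{i1}x_{i3},\
x_{i2}x_{i3},\ x_{i1}x_{i2}x_{i3}\bigr)_{1\le i\le8}=0 .
\]
\end{Ex}

\subsection{Raising the Realization Size}\label{sec:raise}

\begin{Lem}\label{lem:raise}
If a symmetric ideal has invariants $(a,b,\kappa_1,g)$ with $a,b\ge1$, then some
symmetric ideal has invariants $(a,b,\kappa_1+1,g-1)$.
\end{Lem}

\begin{proof}
The block $C=K_{\kappa_1+1,a+1}$ has rank $\#C-1$. Let $\theta$ be its irreducible
relation. Not all partial derivatives of $\theta$ vanish at the point
$x_C=(x_{ij})_{(i,j)\in C}$. The entries are pairwise distinct, by
Lemma~\ref{lem:comb}(i) and its transpose. So the Vandermonde determinant gives an
$N\ge0$ with
\[
\sum_{(i,j)\in C}x_{ij}^N\,\frac{\partial\theta}{\partial X_{ij}}(x_C)\ne0 .
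\]
Take a new transcendental $\tau$, and put $x'_{ij}=x_{ij}+\tau x_{ij}^N$ for all
$i,j$. The relations among the $x'_{ij}$ form an invariant prime ideal. The map
$\Aff^1\times\{\theta=0\}\to\Aff^C$ given by these formulas has an invertible
differential at $(0,x_C)$. Hence $\tau$ is algebraic over the new entries in $C$.

Each $x_{ij}$ is algebraic over $K(\tau,x'_{ij})$. So on every block containing
$C$, the new rank is the old rank plus one. Lemma~\ref{lem:comb}(iii) identifies
the new invariants.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds are Corollary~\ref{cor:bound}. They are attained by
Proposition~\ref{prop:extremal}. Repeated use of Lemma~\ref{lem:raise} gives all
other values.
\end{proof}

\subsection{The Second Realization Size}

The combinatorial bound on the other component is $\kappa_2\ge a$. We improve it
only for polynomial families.

\begin{Prop}\label{prop:second}
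In the setting of Section~\ref{sec:families}, suppose that $U$ and $V$ are affine
and that $f$ is a regular function. Then $\kappa_1\ge a-1$ and $\kappa_2\ge b-1$.
For $b\ge a+2$, the third row of the table has $\kappa_2=b-1$.
\end{Prop}

\begin{proof}
By transposition, it suffices to prove the first inequality. Let $W\subset K[U]$ be
the span of the constant function $w_0=1$ and all $f_v$. Let $Z\subset\PP(W^*)$ be
the closure of the image of $U$, and let $d$ be its degree. The Chow form $\Ch$ of
$Z$ is a polynomial on $W^{a+1}$, homogeneous of degree $d$ in each argument. It
vanishes exactly when its arguments have a common zero on $Z$. Put
\[
\Delta(v_1,\dots,v_a)=\Ch(w_0,f_{v_1},\dots,f_{v_a}).
\]
This vanishes when two of the $v_i$ coincide. It is not identically zero, since a
general $f_v$ cuts any given subvariety of $Z\cap\{w_0=0\}$ properly.

For generic $v_0,\dots,v_a$, let $\Theta$ be the irreducible relation among the
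$f_{v_j}$. The polynomial
\[
\Ch(f_{v_0}-X_0w_0,\ \dots,\ f_{v_a}-X_aw_0)
\]
is a scalar multiple of a power of $\Theta$, and its coefficient of $X_j^d$ is
$\pm\Delta(v_{\hat j})$. So the ratios
$\rho_j=\Delta(v_{\hat j})/\Delta(v_{\widehat{j+1}})$ lie in the field of
definition of $\{\Theta=0\}$. By the proof of Lemma~\ref{lem:moduli}, this field
has transcendence degree $\kappa_1$.

Choose an irreducible curve in $V$ through $a$ points at which $\Delta\ne0$, and a
formal parametrization $v(\epsilon)$ of one of its branches. The series
$\Delta(v(\epsilon_1),\dots,v(\epsilon_a))$ is non-zero and is divisible by
$\epsilon_i-\epsilon_1$ for $i\ge2$. So its lexicographically least exponent $\mu$
has $\mu_i>0$ for $i\ge2$. Substitute $v_j=v(\epsilon_j)$ for $0\le j\le a$. The
initial monomial of $\rho_j$ is then $(\epsilon_{j+1}/\epsilon_j)^{\mu_{j+1}}$. For
$1\le j\le a-1$ these monomials are multiplicatively independent. Hence
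$\rho_1,\dots,\rho_{a-1}$ are algebraically independent.

In the third row of the table, the columns of a $(b+1)\times b$ block and the
all-ones vector lie in a space of dimension $b$. So this block is dependent, and
$\kappa_2\le b-1$.
\end{proof}

\begin{Rem}
Proposition~\ref{prop:second} fails for rational families: the fourth row of the
table with $b=3$ has $\kappa_2=1$. We have not determined the least $\kappa_2$ over
all symmetric ideals. We also leave open whether Theorem~\ref{thm:main} holds in
positive characteristic.
\end{Rem}

\end{document}
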